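\documentclass[11pt, journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On Non-Interactive Simulation from Low-Noise Binary Symmetric Sources: Exact Solutions on a Fractal Set of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents observe a doubly symmetric binary source with crossover probability $p$. Without communicating, each outputs a bit with mean $a$. This work studies their least probability of disagreement, over any number of samples, for every fixed $p$ below an absolute constant $c$. For all $a$, the minimum is shown to lie within $2^{-\Omega(1/p)}$ of the Takagi--Landsberg series $2p\sum_{j\ge0}(1-p)^j\operatorname{dist}(a,2^{-j}\ZZ)$, which is the value achieved by lexicographic functions. For all but a $2^{-\Omega(1/p)}$ fraction of $a$, it satisfies the functional equation of this series exactly. It equals the series whenever the binary digits of $a$ are balanced on windows of some length at most $c/p$. This solves the problem at a single noise level for uncountably many marginals, including $1/3$. Conversely, at low noise the lexicographic functions are strictly suboptimal for almost every $a$, and for all unequal marginals in $(0,1)$. The marginals for which they are optimal form a set of Hausdorff dimension $1-2^{-\Theta(1/p)}$. It is also shown that outputting the first $k$ samples is an optimal way to extract $k\le c/p$ common random bits.
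\end{abstract}

\section{Introduction}

Many distributed tasks call for coordinated random decisions by agents who hold only noisy copies of a common signal. G\'acs and K\"orner \cite{GK} and Witsenhausen \cite{Wit} showed that local processing cannot remove the noise. The non-interactive source simulation (NISS) problem asks how much coordination remains possible \cite{KA,SS}.

This work considers the basic instance of the problem. Alice observes a uniform string $X^d\in\{0,1\}^d$. Bob observes a string $Y^d$ obtained by flipping each bit of $X^d$ independently with probability $p$. This is the doubly symmetric binary source (DSBS). Alice outputs a bit $U$ with mean $a$, Bob outputs a bit $V$ with mean $b$, and the number of samples $d$ is unrestricted. Three questions have been studied:
\begin{itemize}[leftmargin=*]
\item \textbf{Maximal Correlation:} How large can $\PP(U=V)$ be?
\item \textbf{Implementability:} Which functions achieve this value?
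\item \textbf{Input Complexity:} How many samples are needed to come within total variation distance $\epsilon$ of a simulatable target?
\end{itemize}

For general finite sources, computable bounds on the input complexity were given in \cite{GKS,DMN,GKR}. Wang \cite{Wang} recently proved a polynomial upper bound, and an $\Omega(1/\epsilon)$ lower bound for certain weakly correlated binary sources. Exact answers to the first two questions are scarce. For equal marginals, those that we know of in the literature are $a=\frac12$, due to Witsenhausen \cite{Wit}, and $a\in\{\frac14,\frac34\}$, due to Yu and Tan \cite{YT} in answer to a question of Mossel. Li and M\'edard \cite{LM} deduced from Harper's edge-isoperimetric theorem \cite{Harper} that lexicographic functions are optimal when $d$ is fixed and $p$ is small in terms of $d$. That argument does not apply to a fixed source with unrestricted $d$.

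Salehi and Shirani \cite[Theorem 4]{SS} proposed a complete solution: lexicographic functions are optimal for all $p$, $a$ and $b$, and so the optimum is approached with logarithmically many samples. In this generality the statement is false. For $(a,b)=(\frac18,\frac12)$, the lexicographic pair gives $\PP(U=V=1)=\frac18(1-p)$. A point of $\{0,1\}^3$ and the Hamming ball of radius one around it give $\frac18(1-p)(1+p-2p^2)$, which is larger for all $0<p<\frac12$. For equal marginals, high-dimensional Hamming balls beat subcubes of small measure \cite{BM}.

We show that for a fixed low-noise source, the validity of their proposal is governed by the binary digits of the marginal. The relevant function is the Takagi--Landsberg series
\begin{equation}\label{eq:tau}
\tau(a)\triangleq\sum_{j\ge0}(1-p)^j\operatorname{dist}(a,2^{-j}\ZZ).
\end{equation}
The contributions are as follows. Throughout this list, $p$ is below an absolute constant.
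\begin{itemize}[leftmargin=*]
\item \textbf{Exact Solution for Balanced Marginals:} Let $a=b$, and let $h\le c/p$ for an absolute constant $c$. Suppose that each digit fills at least a quarter of every window of $h$ binary digits of $a$. Then the least disagreement probability is exactly $2p\tau(a)$, and lexicographic functions are optimal (Theorem \ref{th:exact}). The corresponding targets have input complexity $O(\log\frac1\epsilon)$ (Corollary \ref{cor:IC}). One noise threshold serves uncountably many marginals, among them $\frac13,\frac15,\frac17$ and $\frac1{10}$.
\item \textbf{General Equal Marginals:} The formula $2p\tau(a)$ is correct to within $2^{-\Omega(1/p)}$ for every $a$ (Theorem \ref{th:exact}). Outside a set of measure $2^{-\Omega(1/p)}$, the true optimum obeys the self-similarity equation of $\tau$ exactly (Theorem \ref{th:self}).
\item \textbf{Converse:} A digit condition of the same form, with different constants, is necessary. Lexicographic functions are never optimal for unequal marginals in $(0,1)$ (Theorem \ref{th:conv}). The marginals for which they are optimal form a closed null set of Hausdorff dimension $1-2^{-\Theta(1/p)}$ (Corollary \ref{cor:dim}).
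\item \textbf{Common Randomness Extraction:} For $k\le c/p$, no protocol that outputs $k$ uniform bits has agreement probability above $(1-p)^k$ (Corollary \ref{cor:CR}). Bogdanov and Mossel \cite{BM} proved the upper bound $2^{-kp/(1-p)}$, and showed that $(1-p)^k$ can be beaten when $kp$ is large. The range of $k$ is therefore optimal up to a constant factor.
\end{itemize}
The constant $c$ is very small and has not been optimized. For marginals that fail the digit condition, we do not determine the exact optimum.

\noindent\textit{Other Related Works:} The link between Harper's theorem, binary digit sums and the Takagi function is classical \cite{Hart,AK}. The compressions used here are standard. Courtade and Kumar \cite{CK} used them, together with lexicographic functions and a Takagi-type curve, to study mutual information. Ellis, Keller and Lifshitz \cite{EKL} proved stability of Harper's theorem by shifting and induction on sections, and Proposition \ref{prop:finite} follows that general plan. Lemma \ref{lem:inf} is a small-set relative, for shifted sets, of the noise sensitivity theorems in \cite{Bou,MOO}. Its proof uses the Margulis--Talagrand tradeoff between vertex and edge boundaries \cite{Tal}. The opposite limit $p\to\frac12$ is the minimum average distance problem, for which recent exact results appear in \cite{FH,Yu}.

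\noindent\textit{Organization:} Section \ref{sec:prelim} formulates the problem and states the known facts that we use. Section \ref{sec:shift} reduces it to shifted sets. Section \ref{sec:bounds} develops three dimension-free inequalities. Section \ref{sec:main} gives the main results, and Section \ref{sec:conv} gives the converse. Section \ref{sec:IC} treats input complexity and common randomness. Section \ref{sec:conc} lists open directions.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\noindent\textit{Notation.} The function $\log$ is to base two. The uniform measure on $\{0,1\}^d$ is $\mu$, and a set $A$ is identified with its $\{0,1\}$-valued indicator $\one_A$. A symmetry of the cube is a composition of coordinate flips and permutations. The standard Gaussian tail function is $\bar\Phi$. For $p\in(0,\frac12)$ we write
\[
r\triangleq1-p,\qquad w\triangleq\frac r2,\qquad\rho\triangleq1-2p,\qquad\ell(k)\triangleq\frac{1-r^k}{p}\quad(k\ge0).
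\]
The function $\ell$ is increasing and concave. It equals $\sum_{j<k}r^j$ at integers $k$, and $kr^k\le\ell(k)\le k$ for real $k\ge1$.

\subsection{Biased Maximal Correlation and Lexicographic Functions}

For $f,g:\{0,1\}^d\to\mathbb R$, let $S(f,g)\triangleq\EE[f(X^d)g(Y^d)]$ and $S(f)\triangleq S(f,f)$. A function with values in $[0,1]$ specifies the probability of the output $1$, so private randomness is allowed.

\begin{definition}[\textbf{Biased Maximal Correlation}]
For $a,b\in[0,1]$, define
\[
\Gamma(a,b)\triangleq\sup_{d}\ \max\big\{S(f,g)\ \big|\ f,g:\{0,1\}^d\to[0,1],\ \EE f=a,\ \EE g=b\big\},
\]
and $B^*(a)\triangleq(a-\Gamma(a,a))/p$.
\end{definition}

The biased maximal correlation of \cite{SS} is $\rho_b=4\Gamma(a,b)-2a-2b+1$. For $a=b$ it equals $1-4pB^*(a)$, and the infimum of $\PP(U\ne V)$ is $2pB^*(a)$. Rescaling $f$ or $1-f$ shows that $\Gamma$ is nondecreasing and $1$-Lipschitz in each argument.

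\begin{definition}[\textbf{Lexicographic Functions}]
Let
\[
L_d(a)\triangleq\Big\{x\in\{0,1\}^d\ \Big|\ \sum_{i}(1-x_i)2^{-i}<a\Big\},\qquad
\Lambda(a,b)\triangleq\lim_{d\to\infty}S(L_d(a),L_d(b)).
\]
The lexicographic functions are \emph{optimal} at $(a,b)$ if $\Lambda(a,b)=\Gamma(a,b)$.
\end{definition}

The limit exists because $L_{d+1}(a)\subseteq L_d(a)\times\{0,1\}$. Since $\mu(L_d(a))=2^{-d}\lceil2^da\rceil$, we have $\Lambda\le\Gamma$.

\subsection{The Takagi--Landsberg Function and Balanced Marginals}

Let $t_j(x)\triangleq\operatorname{dist}(x,2^{-j}\ZZ)$ and $\tau_m\triangleq\sum_{j<m}r^jt_j$, so that $0\le\tau-\tau_m\le2^{-m}$. Each $t_j$ is subadditive and invariant under $x\mapsto1-x$. Also $t_{j+1}(x)=\frac12t_j(2x)$, and hence
\begin{equation}\label{eq:taurec}
\tau_{m+1}(x)=x+w\tau_m(2x),\qquad\tau(x)=x+w\tau(2x),\qquad0\le x\le\tfrac12.
\end{equation}

\begin{definition}[\textbf{Balanced Marginals}]
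Write $a\in(0,1)$ as $\sum_{j\ge1}\xi_j2^{-j}$, with the terminating expansion if $a$ is dyadic. The \emph{word} of $a$ is $\xi_1\xi_2\cdots$ if $a$ is not dyadic. If $a$ is dyadic, it is the string of digits before the last $1$. For an integer $h\ge1$, a word is \emph{$h$-balanced} if any $h$ consecutive letters of it include at least $h/4$ zeros and at least $h/4$ ones. The number $a$ is $h$-balanced if its word is.
\end{definition}

Words with fewer than $h$ letters are $h$-balanced, so all multiples of $2^{-h}$ in $(0,1)$ are $h$-balanced. The map $a\mapsto1-a$ complements the word, and $a\mapsto2a\bmod1$ deletes its first letter.

\subsection{Known Inequalities}

\begin{fact}[Fourier Expansion and Small-Set Expansion \cite{OD}]\label{fact:fourier}
In terms of the Fourier coefficients $f_\CS$ and $g_\CS$, we have $S(f,g)=\sum_{\CS\subseteq\{1,\dots,d\}}\rho^{|\CS|}f_\CS g_\CS$. In particular, $S$ is positive definite. Every set $A$ satisfies $\mu(A)^2\le S(A)\le\mu(A)^{1+p/r}$.
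\end{fact}

\begin{fact}[Bobkov's Inequality \cite{Bob}]\label{fact:bobkov}
Let $I$ be the Gaussian isoperimetric function. Every $g:\{0,1\}^d\to[0,1]$ satisfies
\[
I(\EE g)\le\EE\sqrt{I(g)^2+|\nabla g|^2},\qquad\text{where }|\nabla g|^2(z)\triangleq\tfrac14\sum_i\big(g(z)-g(z\oplus e_i)\big)^2.
\]
The function $I$ is concave, symmetric about $\frac12$, at most $1$, and zero at $0$ and $1$. There is an absolute $c_0>0$ with $I(a/2)\ge c_0a\sqrt{\log(1/a)}$ for $0<a\le\frac12$.
\end{fact}

\begin{fact}[Takagi Inequality \cite{Hart,Boros}]\label{fact:takagi}
Let $T\triangleq\sum_{j\ge0}t_j$. If $x,y\ge0$ and $x+y\le1$, then $T(x)+T(y)-T(x+y)\ge2\min(x,y)$.
\end{fact}

Fact \ref{fact:takagi} is usually written as $T(\frac{x+y}2)\le\frac12(T(x)+T(y)+|x-y|)$. The two forms agree because $T(\frac{x+y}2)=\frac12(x+y+T(x+y))$.

\section{Shifted Sets and the Noisy Boundary}\label{sec:shift}

The \emph{noisy boundary} of $A\subseteq\{0,1\}^d$ is
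\[
B(A)\triangleq\frac{\PP(X^d\in A,\ Y^d\notin A)}p=\frac{\mu(A)-S(A)}p.
\]
The sections $A_i$ and $A_{ij}$ are obtained by fixing $x_1=i$ and $(x_1,x_2)=(i,j)$, respectively. We write $a$, $a_i$ and $a_{ij}$ for the measures of $A$, $A_i$ and $A_{ij}$, each in its own cube.

\begin{definition}[\textbf{Shifted Sets}]
A set is \emph{shifted} if it is closed under changing a $0$ to a $1$, and under moving a $1$ to an earlier position that holds a $0$.
\end{definition}

The sections of a shifted set are shifted, and $a_{00}\le a_{01}\le a_{10}\le a_{11}$. The \emph{dual} $A^\dagger$ consists of the points whose bitwise complement lies outside $A$. It is shifted if $A$ is, and it has measure $1-a$ and noisy boundary $B(A)$. Moreover, $(A^\dagger)_i=(A_{1-i})^\dagger$.

\begin{lemma}[\textbf{Reduction to Shifted Sets}]\label{lem:shift}
\ \\ i) For every $A\subseteq\{0,1\}^d$ there is a shifted $A'\subseteq\{0,1\}^d$ of the same measure with $B(A')\le B(A)$, where equality holds only if $A'$ is the image of $A$ under a symmetry.
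\\ ii) For every $a\in[0,1]$ there are shifted sets in $\{0,1\}^d$, one for each $d$, whose measures tend to $a$ and whose noisy boundaries tend to $B^*(a)$.
\end{lemma}

\begin{lemma}[\textbf{Recursion}]\label{lem:rec}
Every $A\subseteq\{0,1\}^d$ with $d\ge1$ satisfies
\begin{equation}\label{eq:rec}
B(A)\ge wB(A_0)+wB(A_1)+a-a_0,
\end{equation}
with equality if $A_0$ is empty. Furthermore, $\Lambda(a,a)=a-p\tau(a)$, so that $B^*\le\tau$. Finally, $B^*(1-a)=B^*(a)$, and $B^*(a)\le a+wB^*(2a)$ for $a\le\frac12$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:shift}.

In the usual proof of Harper's theorem, the recursion has $\frac12$ in place of $w$. Here each step loses a factor $1-p$, and the number of steps is unbounded. The loss is real for functions such as majority, in which every coordinate has little influence. In a shifted set the first coordinate is the most influential, so this situation can be recognized from $a_1-a_0$ alone.

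\begin{lemma}[\textbf{Small Influence Forces a Large Boundary}]\label{lem:inf}
There is an absolute constant $\eta\in(0,\frac1{10})$ with the following property. Let $1\le K\le\eta/p$, and let $A$ be shifted with $0<a\le\frac12$ and $a_1-a_0\le\eta a$. Then
\[
B(A)\ge8a\min\Big(\log\frac1a,\ K\Big).
\]
\end{lemma}

See Appendix \ref{app:inf} for the proof.

\section{Dimension-Free Bounds on the Noisy Boundary}\label{sec:bounds}

With $\eta$ as in Lemma \ref{lem:inf}, define
\begin{equation}\label{eq:const}
\gamma\triangleq\frac\eta4,\qquad\theta\triangleq\frac\eta{100},\qquad c\triangleq\frac{\theta^2}{100},\qquad n\triangleq\Big\lfloor\frac\theta{4p}\Big\rfloor,\qquad D\triangleq3n.
\end{equation}
\emph{Throughout this section, $h\ge1$ is an integer and $p\le c/h$.} It follows that
\[
w\ge0.45,\qquad r^D\ge1-\theta,\qquad\frac cp\le D\le\frac\eta p,\qquad n\ge\frac{20h}\theta,\qquad2^{-n/2}\le\theta.
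\]
We prove three lower bounds on $B(A)$, each of which is used in the next. The first is tight for subcubes of codimension at most $D$.

\begin{proposition}[\textbf{Subcube Bound}]\label{prop:cube}
Every nonempty set $A$ satisfies $B(A)\ge a\,\ell\big(\min(\log\frac1a,D)\big)$.
\end{proposition}

See Appendix \ref{app:cube} for the proof. The second bound recovers the first $n$ terms of $\tau$. Define
\[
\beta\triangleq(1-\theta)\tau_D+\theta\tau_n\ \ge\ \tau_n.
\]

\begin{proposition}[\textbf{Finite-Depth Bound}]\label{prop:finite}
Every shifted $A\subseteq\{0,1\}^d$ with $d\ge1$ satisfies
\[
B(A)\ge\beta(a)+\gamma\min(a_0,1-a_1).
\]
\end{proposition}

The proof is in Appendix \ref{app:finite}. The difficulty is that Fact \ref{fact:takagi} has many equality cases, which leave no room for the loss caused by the noise. We gain room by applying it to the four sections in a different order, pairing $A_{00}$ with $A_{11}$ and $A_{01}$ with $A_{10}$. The gain is small only if $A_0$ or $A_1$ has small influence, and then Lemma \ref{lem:inf} applies.

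The third bound keeps the terms of $\tau$ for as long as the digits stay balanced. Let $\chi_j(x)=1$ if the word of $x$ has at least $j$ letters and the first $j$ of them form an $h$-balanced word. Let $\chi_j(x)=0$ otherwise. Define
\[
\beta_h\triangleq\sum_{j\ge0}r^j\chi_jt_j,\qquad e_h(A)\triangleq B(A)-\beta_h(\mu(A)).
\]
The function $\chi_j$ changes value only at zeros of $t_j$, so $\beta_h$ is continuous. It is invariant under $x\mapsto1-x$ and satisfies $\tau_h\le\beta_h\le\tau$. At every $h$-balanced point, $\beta_h=\tau$.

\begin{proposition}[\textbf{Infinite-Depth Bound}]\label{prop:inf}
Let $A\subseteq\{0,1\}^d$ be shifted, with $d\ge1$.
\\ i) $e_h(A)\ge\frac\gamma2\min(a_0,1-a_1)$.
\\ ii) If $a\le\frac12$ and $e_h(A)\le2^{-n}$, then $e_h(A)\ge a_0+we_h(A_1)$.
\end{proposition}

See Appendix \ref{app:deep} for the proof.

\section{Biased Maximal Correlation at Low Noise}\label{sec:main}

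The constant $c$ below is the absolute constant in \eqref{eq:const}.

\begin{theorem}[\textbf{Exact Solution for Balanced Marginals}]\label{th:exact}
Let $h\ge1$ be an integer, let $0<p\le c/h$, and let both output marginals equal $a\in(0,1)$.
\\ i) For every $a$, we have $\tau(a)-2^{-h}\le B^*(a)\le\tau(a)$.
\\ ii) If $a$ is $h$-balanced, then $B^*(a)=\tau(a)$. That is, the lexicographic functions are optimal and
\[
\rho_b=1-4p\sum_{j\ge0}(1-p)^j\operatorname{dist}(a,2^{-j}\ZZ).
\]
iii) If $a$ is $h$-balanced and $2^da$ is an integer, then the optimal pairs on $\{0,1\}^d$ are exactly the pairs $f=g=\one_A$ in which $A$ is an image of $L_d(a)$ under a symmetry.
\end{theorem}

\begin{proof}
Proposition \ref{prop:inf}(i), Lemma \ref{lem:shift}(ii) and the continuity of $\beta_h$ give $B^*\ge\beta_h$. Lemma \ref{lem:rec} gives $B^*\le\tau$. This proves i) and ii).

For iii), the listed pairs are optimal by ii). Conversely, let $(f,g)$ be optimal. Since $S$ is positive definite, $2S(f,g)\le S(f)+S(g)$ with equality only if $f=g$. Hence $f=g$. The form $S$ is strictly convex, so $f$ is a vertex of the polytope $\{0\le f\le1,\ \EE f=a\}$. As $2^da$ is an integer, $f$ is the indicator of a set $A$. By Lemma \ref{lem:shift}(i), $A$ is shifted after a symmetry. By duality we may assume $a\le\frac12$. Then $e_h(A)=0$ forces $A_0=\emptyset$, and Lemma \ref{lem:rec} and \eqref{eq:taurec} give $B(A_1)=\tau(2a)$. The number $2a$ is either $1$ or $h$-balanced, so induction on $d$ finishes the proof.
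\end{proof}

Part ii) places a condition on all the digits of $a$. The next theorem needs only the leading digits, and gives an exact identity for most marginals.

\begin{theorem}[\textbf{Exact Self-Similarity}]\label{th:self}
Let $h\ge1$ be an integer, let $0<p\le c/h$, and let $M\triangleq\lceil20/p\rceil$. If the word of $a\in(0,1)$ begins with an $h$-balanced word of $M$ letters, then
\begin{equation}\label{eq:self}
B^*(a)=\min(a,1-a)+\frac{1-p}2\,B^*(2a\bmod1).
\end{equation}
The set of $a$ to which this does not apply has Lebesgue measure at most $2Me^{-h/8}$. For $h=\lfloor c/p\rfloor$, this is $2^{-\Omega(1/p)}$ as $p\to0$.
\end{theorem}

See Appendix \ref{app:self} for the proof.

\section{Necessary Conditions for Lexicographic Optimality}\label{sec:conv}

\begin{theorem}[\textbf{Converse}]\label{th:conv}
There are absolute constants $p_0,C,q>0$ such that the following hold.
\\ i) Let $p\le p_0$ and $N\triangleq\lceil C/p\rceil$. Suppose the word of $a\in(0,1)$ has $N$ consecutive letters among which one of the two digits occurs fewer than $qN$ times. Then $\Lambda(a,a)<\Gamma(a,a)$.
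\\ ii) For every $p\in(0,\frac12)$, we have $\Lambda(a,a)<\Gamma(a,a)$ for Lebesgue-almost every $a$.
\\ iii) If $p\le p_0$, then $\Lambda(a,b)<\Gamma(a,b)$ for all $a\ne b$ in $(0,1)$.
\end{theorem}

See Appendix \ref{app:conv} for the proof.

\begin{remark}
For a non-dyadic marginal, reducing the noise does not always help. The lexicographic functions are optimal at $a=\frac13$ for all $p\le c/2$. At $a=1/(2^m-1)$, with a fixed integer $m>2/q$, they are suboptimal for all sufficiently small $p$.
\end{remark}

\begin{corollary}[\textbf{Dimension of the Optimal Set}]\label{cor:dim}
The set $\mathcal L_p\triangleq\{a\in[0,1]\mid\Lambda(a,a)=\Gamma(a,a)\}$ is closed and has Lebesgue measure zero. As $p\to0$, its Hausdorff dimension is $1-2^{-\Theta(1/p)}$.
\end{corollary}

\begin{proof}
The set is closed by continuity, and null by Theorem \ref{th:conv}(ii). For $p\le p_0$, its non-dyadic points have no run of $N$ zeros. For every $m$ they are therefore covered by $(2^N-1)^m$ intervals of length $2^{-Nm}$. So the dimension is at most $\frac1N\log(2^N-1)\le1-2^{-N}/N$.

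For the lower bound, let $h=\lfloor c/p\rfloor$ and $l=\lfloor h/8\rfloor$. By Hoeffding's inequality, at least $2^l(1-2e^{-l/18})$ blocks of length $l$ contain each digit at least $l/3$ times. Every concatenation of such blocks is $h$-balanced, because whole blocks cover at least $3h/4$ letters of each window. These concatenations form a self-similar set of dimension at least $1+\frac1l\log(1-2e^{-l/18})$. By Theorem \ref{th:exact}, this set lies in $\mathcal L_p$.
\end{proof}

\section{Input Complexity and Common Randomness Extraction}\label{sec:IC}

As in \cite{SS}, the input complexity is the least $d$ for which deterministic functions of $d$ samples come within total variation distance $\epsilon$ of the target.

\begin{corollary}[\textbf{Solution of NISS for Balanced Marginals}]\label{cor:IC}
Let $p\le c/h$, and let $a$ be $h$-balanced. Let $Q_{UV}$ be a binary target with $Q_U(1)=Q_V(1)=a$ and $Q_{UV}(1,1)\ge a^2$. Then $Q_{UV}$ is simulatable if and only if $Q(U\ne V)\ge2p\tau(a)$. In that case its input complexity is at most $3\log\frac1\epsilon+O(1)$. If $a$ is not dyadic, the input complexity is at least $\log\frac1\epsilon-h$.
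\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{th:exact}(ii). For sufficiency we use the mixing argument of \cite{SS}. Write $Q_{UV}(1,1)=\lambda\Lambda(a,a)+(1-\lambda)a^2$ with $\lambda\in[0,1]$. Bob applies $L_d(a)$. Alice applies $L_d(a)$ with probability $\lambda$, and otherwise outputs an independent coin of bias $a$. She generates each of her two coins to accuracy $2^{-d}$ from $d$ fresh samples. This uses $3d$ samples and has error $O(2^{-d})$.

A deterministic function of $d$ samples has mean in $2^{-d}\ZZ$. If $a$ is not dyadic, both digits occur among $\xi_{d+1},\dots,\xi_{d+h}$. Hence $\operatorname{dist}(a,2^{-d}\ZZ)\ge2^{-d-h}$, which gives the lower bound.
\end{proof}

\begin{corollary}[\textbf{Optimality of the First $k$ Bits}]\label{cor:CR}
Let $1\le k\le c/p$. Let $f$ and $g$ map $\{0,1\}^d$ to a finite set, each taking every value with probability at most $2^{-k}$. Then $\PP(f(X^d)=g(Y^d))\le(1-p)^k$. For integer $k\le d$, outputting the first $k$ bits attains this bound.
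\end{corollary}

\begin{proof}
Since $k\le D$, Proposition \ref{prop:cube} gives $S(A)\le r^k\mu(A)$ whenever $\mu(A)\le2^{-k}$. Now sum the inequality $S(A,A')\le\frac12(S(A)+S(A'))$ over the pairs $A=f^{-1}(u)$, $A'=g^{-1}(u)$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

For a fixed low-noise DSBS and equal output marginals, the biased maximal correlation was determined exactly on a fractal set of marginals, and up to an exponentially small error on all others. Several questions remain. The constants in the sufficient and necessary digit conditions are far apart. Theorem \ref{th:self} reduces the remaining equal-marginal problem to marginals with an unbalanced window among their first $\lceil20/p\rceil$ digits, and the optimal functions there are not identified. It would also be interesting to know whether the input complexity at a typical marginal is logarithmic, as in Corollary \ref{cor:IC}, or polynomial, as in the examples of \cite{Wang}.

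\appendices

\section{Proofs of Lemmas \ref{lem:shift} and \ref{lem:rec}}\label{app:shift}

\noindent\textbf{Lemma \ref{lem:shift}, Part i).} Let $\sigma$ be either the flip of coordinate $i$, with $H=\{x_i=1\}$, or the transposition of coordinates $i<j$, with $H=\{x_i>x_j\}$. The compression of $A$ replaces $\sigma x$ by $x$ whenever $x\in H\setminus A$ and $\sigma x\in A$.

Write $\one_A=u+v$, where $u\circ\sigma=u$ and $v\circ\sigma=-v$. Then $S(A)=S(u)+S(v)$ and
\[
S(v)=2\sum_{x,y\in H}v(x)v(y)\big[P_{X^dY^d}(x,y)-P_{X^dY^d}(x,\sigma y)\big].
\]
Each bracket is positive, because $x$ is strictly closer to $y$ than to $\sigma y$. The compression keeps $u$ and replaces $v$ by $|v|$ on $H$. So $S$ does not decrease. It is unchanged only if $v\ge0$ or $v\le0$ throughout $H$, in which case the compressed set is $A$ or $\sigma A$. Every compression that changes $A$ increases $\sum_{x\in A}\sum_i2^{-i}x_i$. Repeated compression therefore ends at a shifted set.

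\noindent\textbf{Lemma \ref{lem:shift}, Part ii).} By positive definiteness, we may take $f=g$ in the definition of $\Gamma(a,a)$. The maximum of $S(f)$ is nondecreasing in $d$. By convexity it is attained at a vertex of $\{0\le f\le1,\ \EE f=a\}$, and a vertex has at most one value outside $\{0,1\}$. Rounding that value changes $\EE f$ and $S(f)$ by $O(2^{-d})$. Part i) now gives shifted sets with measures tending to $a$ and $\limsup B\le B^*(a)$. The reverse inequality follows from $B(A)\ge B^*(\mu(A))$ and the continuity of $B^*$.

\noindent\textbf{Lemma \ref{lem:rec}.} Conditioning on $(X_1,Y_1)$ gives
\begin{equation}\label{eq:Srec}
S(A)=wS(A_0)+wS(A_1)+pS(A_0,A_1).
\end{equation}
Since $a=wa_0+wa_1+pa$, we obtain $B(A)=wB(A_0)+wB(A_1)+a-S(A_0,A_1)$. Now \eqref{eq:rec} and its equality case follow from $0\le S(A_0,A_1)\le a_0$.

Suppose $2^da$ is an integer. Then $L_d(a)^\dagger=L_d(1-a)$, and for $a\le\frac12$ the sections of $L_d(a)$ are $\emptyset$ and $L_{d-1}(2a)$. By induction and \eqref{eq:taurec}, $B(L_d(a))=\tau(a)$. Taking limits gives $\Lambda(a,a)=a-p\tau(a)$ for all $a$. The last two claims follow by applying the maps $A\mapsto A^\dagger$ and $A\mapsto\{1\}\times A$ to the sets in Lemma \ref{lem:shift}(ii). \qed

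\section{Proof of Lemma \ref{lem:inf}}\label{app:inf}

Let $k=\log\frac1a\ge1$, and suppose that $B(A)<8a\min(k,K)$. We derive a contradiction when $\eta$ is a sufficiently small absolute constant.

The hypotheses force $d\ge2$ and $p\le\frac1{10}$, so $w^2\ge\frac15$. Two applications of \eqref{eq:rec} give $B(A_{01})\le5B(A)$. Thus
\begin{equation}\label{eq:small}
B(A_{01})\le40ak,\qquad pB(A_{01})\le40\eta a,\qquad a_{11}-a_{00}\le2(a_1-a_0)\le2\eta a.
\end{equation}

\noindent\textbf{Step 1 (Smoothing).} Let $z,z'\in\{0,1\}^{d-2}$ be equal or adjacent. Since $A$ is shifted,
\[
\one_{A_{00}}(z)\le\one_{A_{01}}(z')\le\one_{A_{11}}(z).
\]
Indeed, one passes from $(0,0,z)$ to $(0,1,z')$, and from there to $(1,1,z)$, by changing zeros to ones or moving a one to an earlier position.

Let $Z$ have independent Bernoulli$(\frac{1-\sqrt\rho}2)$ coordinates. Put $u_{ij}(z)\triangleq\PP(z\oplus Z\in A_{ij})$ and $v\triangleq u_{01}$. Averaging over $Z$ gives
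\begin{equation}\label{eq:sandwich}
u_{00}(z)\le v(z')\le u_{11}(z)
\end{equation}
for all equal or adjacent $z,z'$. Write $f=\one_{A_{01}}$, so that $v_\CS=\rho^{|\CS|/2}f_\CS$. Fact \ref{fact:fourier} and the inequality $j\rho^j\le(1-\rho^j)/(2p)$ yield
\[
\EE[v(1-v)]=pB(A_{01}),\qquad\EE|\nabla v|^2=\sum_\CS|\CS|\rho^{|\CS|}f_\CS^2\le\tfrac12B(A_{01}).
\]

\noindent\textbf{Step 2 (A thin boundary layer).} Let $g\triangleq\min(1,\max(0,3v-1))$ and $W\triangleq\{u_{00}<\frac23,\ u_{11}>\frac13\}$. If $z\notin W$, then by \eqref{eq:sandwich} the function $g$ takes one value, $0$ or $1$, at $z$ and at all its neighbors. Hence $I(g)$ and $|\nabla g|$ vanish outside $W$.

Since $0\le u_{00}\le v\le u_{11}\le1$, we have $u_{11}(1-u_{00})\le v(1-v)+u_{11}-u_{00}$. By \eqref{eq:small},
\[
\mu(W)\le9\,\EE[u_{11}(1-u_{00})]\le9(40\eta a+2\eta a)\le400\eta a.
\]
Also $|g-v|\le\frac32v(1-v)$ pointwise, and $|a_{01}-a|\le a_{11}-a_{00}$. Therefore $|\EE g-a|\le62\eta a\le a/2$. So $\EE g\in[\frac a2,\frac34]$, and $I(\EE g)\ge I(a/2)$.

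\noindent\textbf{Step 3 (Isoperimetry).} We have $\EE|\nabla g|^2\le9\,\EE|\nabla v|^2\le180ak$. By Fact \ref{fact:bobkov} and the Cauchy--Schwarz inequality,
\[
c_0a\sqrt k\le I(\EE g)\le\mu(W)+\sqrt{\mu(W)\,\EE|\nabla g|^2}\le\big(400\eta+270\sqrt\eta\big)a\sqrt k.
\]
This is false for small $\eta$. \qed

\section{Proof of Proposition \ref{prop:cube}}\label{app:cube}

We use induction on $d$, and may assume that $A$ is shifted. Let $k=\log\frac1a$, $\kappa=\min(k,D)$ and $s=\log\frac1r\in(0,1)$. Then $r^k=a^s$. Also $rs\ge p$, since $s\ge p/\ln2$ and $r\ge0.9$.

\noindent\textbf{Case 1: $a\ge\frac12$.} This case includes $d=0$. Fact \ref{fact:fourier} gives $B(A)\ge2a(1-a)$. The convex function $1-a^s$ equals $p$ at $a=\frac12$ and $0$ at $a=1$, so it is at most $2p(1-a)$ between them. Hence $\ell(k)\le2(1-a)$, which suffices.

\noindent\textbf{Case 2: $a<\frac12$ and $a_1-a_0\le\eta a$.} Lemma \ref{lem:inf} with $K=D$ gives $B(A)\ge a\kappa\ge a\ell(\kappa)$.

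\noindent\textbf{Case 3: $a<\frac12$ and $a_1-a_0>\eta a$.} Write $a_0=(1-\alpha)a$ and $a_1=(1+\alpha)a$, where $\eta/2<\alpha\le1$. By induction,
\[
B(A_0)\ge a_0\ell(\kappa),\qquad B(A_1)\ge a_1\ell\big(\kappa-\log(1+\alpha)\big).
\]
Substituting in \eqref{eq:rec} gives
\[
p\Big(\frac{B(A)}a-\ell(\kappa)\Big)\ge r^\kappa\psi(\alpha)-p(1-\alpha),\qquad
\psi(\alpha)\triangleq1-\frac r2\big(1-\alpha+(1+\alpha)^{1+s}\big).
\]
We have $\psi(0)=p$, $\psi(1)=0$, and $\psi''\le-rs/4\le-p/4$ on $[0,1]$. Hence $\psi(\alpha)\ge p(1-\alpha)(1+\alpha/8)$. The claim follows because $r^\kappa(1+\alpha/8)\ge(1-\theta)(1+\eta/16)\ge1$. \qed

\section{Proof of Proposition \ref{prop:finite}}\label{app:finite}

We first record the properties of $\beta$ that the induction needs. For $x,y\in[0,1]$, let
\[
R(x,y)\triangleq w\beta(x)+w\beta(y)+\frac{|y-x|}2-\beta\Big(\frac{x+y}2\Big).
\]

\begin{lemma}\label{lem:beta}
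i) Let $0<x\le\frac12$ and $\kappa=\min(\log\frac1x,D)$. Then $\beta(x)\le x(\ell(\kappa)+2)$. If $x\le2^{-2n}$, then $\beta(x)\le x(\ell(\kappa)-5)$.
\\ ii) If $x\le y$ and $x+y\le1$, then $R(x,y)\ge-x$.
\\ iii) If $x\le y$, then $R(x,y)\ge-2\theta x-2^{-D}$. If also $x+y\le1$ and $y\ge\frac12$, then $\frac14\min(2x,2y-1)$ may be added to the right side.
\end{lemma}

\begin{proof}
i) Let $J=\lceil\log\frac1x\rceil$. We have $t_j(x)\le x$ for $j<J$, and $\sum_{j\ge J}t_j(x)\le2^{-J}\le x$. This gives $\beta(x)\le\tau_D(x)\le x(\ell(\kappa)+2)$. If $x\le2^{-2n}$, then $t_j(x)=x$ for $j<2n$. In that case
\[
\tau_D(x)-\beta(x)=\theta\big(\tau_D(x)-\tau_n(x)\big)\ge\theta nx/2\ge7x.
\]

ii) Write $\beta=\sum_{j<D}\lambda_jt_j$, and let $\delta_j=t_j(x)+t_j(y)-t_j(x+y)\ge0$. By \eqref{eq:taurec}, $\beta(z)\le z+w\beta(2z)$ for $z\le\frac12$. Taking $z=\frac{x+y}2$ gives
\begin{equation}\label{eq:R}
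R(x,y)\ge\sum_{j<D}w\lambda_j\delta_j-x\ge-x.
\end{equation}

iii) Suppose first that $x+y\le1$. Fact \ref{fact:takagi} gives $\sum_{j\ge0}\delta_j\ge2x+\zeta$ with $\zeta=0$. If $y\ge\frac12$, then $\delta_0=2x$ and
\[
\sum_{j\ge1}\delta_j=\tfrac12\big[T(2x)+T(2y-1)-T(2x+2y-1)\big],
\]
so we may take $\zeta=\min(2x,2y-1)$. Now $\sum_{j\ge D}\delta_j\le2^{1-D}$, and $w\lambda_j\ge\frac12(1-\theta)r^D\ge\frac12-\theta$ for $j<D$. By \eqref{eq:R},
\[
R(x,y)\ge\big(\tfrac12-\theta\big)\big(2x+\zeta-2^{1-D}\big)-x\ge-2\theta x-2^{-D}+\tfrac14\zeta.
\]
If $x+y>1$, use $R(x,y)=R(1-y,1-x)$ and $1-y<x$.
\end{proof}

Let $e(A)\triangleq B(A)-\beta(\mu(A))$. We prove Proposition \ref{prop:finite} by induction on $d$. For $d\le1$ every shifted set has $e(A)=0$, and for $d=1$ also $\min(a_0,1-a_1)=0$.

Let $d\ge2$. By duality we may assume $a\le\frac12$, so the goal is $e(A)\ge\gamma a_0$. By induction, $e\ge0$ on all sections. Since $a-a_0=\frac12(a_1-a_0)$, inequality \eqref{eq:rec} reads
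\begin{equation}\label{eq:erec}
e(A)\ge we(A_0)+we(A_1)+R(a_0,a_1).
\end{equation}
By Lemma \ref{lem:beta}(ii), the goal holds if $a_0=0$. As $5w-1\ge\gamma$, it also holds if
\begin{equation}\label{eq:five}
\max\big(e(A_0),e(A_1)\big)\ge5a_0.
\end{equation}

\noindent\textbf{Case 1: $0<a_0\le2^{-2n}$.} Proposition \ref{prop:cube} and Lemma \ref{lem:beta}(i) give $e(A_0)\ge5a_0$, so \eqref{eq:five} holds.

In the remaining cases $a_0>2^{-2n}$, and so $2^{-D}\le\theta a_0$. Define the nonnegative gaps
\[
g_1\triangleq a_{01}-a_{00},\qquad g_2\triangleq a_{10}-a_{01},\qquad g_3\triangleq a_{11}-a_{10}.
\]

\noindent\textbf{Case 2: $\min(g_1,g_3)\le\eta a_0$.} Let $i=0$ if $g_1\le\eta a_0$, and $i=1$ otherwise. Put $x=\min(a_i,1-a_i)$ and $\kappa=\min(\log\frac1x,D)\ge1$. Since $a_0\le a_1\le1-a_0$, we have $x\ge a_0$. Lemma \ref{lem:inf} therefore applies to $A_i$ or to its dual, and gives $B(A_i)\ge8x\kappa$. Lemma \ref{lem:beta}(i) gives $\beta(a_i)=\beta(x)\le3x\kappa$. So \eqref{eq:five} holds.

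\noindent\textbf{Case 3: $\min(g_1,g_3)>\eta a_0$ and $a_{10}\le4a_{01}$.} Let $\Sigma\triangleq\sum_{i,j}\beta(a_{ij})$. Applying \eqref{eq:rec} to $A$, $A_0$ and $A_1$ gives
\[
B(A)\ge w^2\Sigma+\frac w2(g_1+g_3)+\frac14(g_1+2g_2+g_3).
\]
Let $z=\frac12(a_{00}+a_{11})$ and $z'=\frac12(a_{01}+a_{10})$. These have average $a$, and $|z-z'|=\frac12|g_3-g_1|$. Apply Lemma \ref{lem:beta}(iii) to the pairs $\{z,z'\}$, $\{a_{00},a_{11}\}$ and $\{a_{01},a_{10}\}$. This gives
\[
\beta(a)\le w^2\Sigma+\frac w2(g_1+2g_2+g_3)+\frac14|g_3-g_1|+2\theta\big(z'+wa_{00}+wa_{01}\big)+2^{1-D}.
\]
Here $z'\le\frac52a_{01}\le5a_0$ and $w(a_{00}+a_{01})\le a_0$. So the last two terms total at most $14\theta a_0$. Subtracting,
\[
e(A)\ge\frac12\min(g_1,g_3)+\Big(\frac12-w\Big)g_2-14\theta a_0\ge\Big(\frac\eta2-14\theta\Big)a_0\ge\gamma a_0.
\]

\noindent\textbf{Case 4: $a_{10}>4a_{01}$.} Then $a_{10}>4a_0$. Let $t=\max(2a_1-1,0)$, so that $\min(a_{10},1-a_{11})=a_{10}-t$. By induction, $e(A_1)\ge\gamma(a_{10}-t)\ge0$. From \eqref{eq:erec} and Lemma \ref{lem:beta}(iii),
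\[
e(A)\ge w\gamma(a_{10}-t)+\tfrac14\min(2a_0,t)-3\theta a_0.
\]
If $t\ge2a_0$, the right side is at least $(\frac12-3\theta)a_0$. If $t<2a_0$, it is at least $(4w\gamma-3\theta)a_0$, because $w\gamma\le\frac14$. Both bounds exceed $\gamma a_0$. \qed

\section{Proof of Proposition \ref{prop:inf}}\label{app:deep}

\noindent\textbf{Step 1 (Two properties of $\beta_h$).} A balanced word stays balanced when its first letter is deleted. So $\chi_{j+1}(x)\le\chi_j(2x)$ for $0<x<\frac12$, and
\begin{equation}\label{eq:sub}
\beta_h(x)\le x+w\beta_h(2x),\qquad0\le x\le\tfrac12.
\end{equation}

Suppose $\xi_1\cdots\xi_{m-1}$ is $h$-balanced. Cutting it into blocks of length $h$ shows that $|\sum_{j=1}^{i}(1-2\xi_j)|\le\frac i2+h$ for all $i\le m$. Summation by parts then gives
\begin{equation}\label{eq:slope}
\Big|\sum_{j=1}^mr^{j-1}(1-2\xi_j)\Big|\le\frac12\ell(m)+h.
\end{equation}
Let $\delta=2^{-k}$, with $k\ge0$ real. At a non-dyadic point, $t_j$ has derivative $1-2\xi_{j+1}$, and the indices $j$ with $\chi_j=1$ form an initial segment. By \eqref{eq:slope}, the sum of the first $\lfloor k\rfloor$ terms of $\beta_h$ has Lipschitz constant at most $\frac12\ell(k)+h$. The sum of the other terms lies in $[0,2\delta]$. Hence, for $0\le x\le1-\delta$,
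\begin{equation}\label{eq:mod}
|\beta_h(x+\delta)-\beta_h(x)|\le\delta\Big(\frac12\ell(k)+h+2\Big).
\end{equation}

\noindent\textbf{Step 2 (A small section).} We claim that
\begin{equation}\label{eq:step}
e_h(A)\ge a_0+we_h(A_1)\qquad\text{whenever }a\le\tfrac12\text{ and }a_0<2^{-n/2}.
\end{equation}
If $a_0=0$, this follows from \eqref{eq:rec} and \eqref{eq:sub}. Otherwise write $a_0=2^{-k}$ with $k>n/2$. Since $\ln\frac1r\le p/r$ and $\ln2\ge\frac23$, we have $a_0^{p/r}\le r^{2k/3}$. By Fact \ref{fact:fourier} and the concavity of $\ell$,
\[
B(A_0)\ge a_0\,\ell(2k/3)\ge\tfrac23a_0\ell(k).
\]
Moreover $\frac16\ell(k)\ge\frac16\ell(n/2)\ge n/18\ge h+7$. Using \eqref{eq:mod} with $x=a_1$ and $\delta=a_0$, we get
\[
B(A_0)+\beta_h(a_1)\ge\beta_h(2a)+5a_0.
\]
Now \eqref{eq:rec} and \eqref{eq:sub} give $e_h(A)\ge(5w-1)a_0+we_h(A_1)$. This proves \eqref{eq:step}.

\noindent\textbf{Step 3 (Conclusion).} We prove Part i) by induction on $d$, noting that $e_h=0$ in dimension zero. By duality assume $a\le\frac12$. If $a_0<2^{-n/2}$, apply \eqref{eq:step} and the inductive bound $e_h(A_1)\ge0$. If $a_0\ge2^{-n/2}$, then
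\[
\beta_h(a)\le\tau_n(a)+2^{-n}\le\beta(a)+\theta a_0,
\]
and Proposition \ref{prop:finite} gives $e_h(A)\ge(\gamma-\theta)a_0\ge\frac\gamma2a_0$.

Under the hypotheses of Part ii), Part i) gives $a_0\le2^{1-n}/\gamma<2^{-n/2}$. So \eqref{eq:step} applies. \qed

\section{Proof of Theorem \ref{th:self}}\label{app:self}

The measure bound follows from Hoeffding's inequality and a union bound over at most $M$ windows.

To prove \eqref{eq:self}, denote the given marginal by $a^*$. By symmetry assume $a^*<\frac12$. In view of Lemma \ref{lem:rec}, it suffices to show that $\Gamma(a^*,a^*)\le w\Gamma(2a^*,2a^*)$. Let $m=\lceil4/p\rceil$, so that $h<n\le m$ and $4m\le M$.

The hypothesis gives $B^*(a^*)\le\tau(a^*)\le\beta_h(a^*)+2^{-M-1}$. Take a set $A\subseteq\{0,1\}^d$ far along the sequence in Lemma \ref{lem:shift}(ii). Then $d\ge m$ and $e_h(A)\le2^{-M}$, and $a=\mu(A)$ has the same first $M$ letters $\xi_1,\dots,\xi_M$ as $a^*$. By continuity, it is enough to prove that $S(A)\le w\Gamma(2a,2a)$.

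\noindent\textbf{Step 1 ($A$ is nearly lexicographic).} Put $A^{(0)}=A$. For $j=1,\dots,m$, let $z_j=1$ if $\mu(A^{(j-1)})\le\frac12$, and $z_j=0$ otherwise. Let $A^{(j)}$ be the section of $A^{(j-1)}$ at $z_j$.

As long as $e_h(A^{(j-1)})\le2^{-n}$, Proposition \ref{prop:inf}(ii) applies to $A^{(j-1)}$ or to its dual. It shows that $e_h(A^{(j)})\le3e_h(A^{(j-1)})$. It also shows that the other section has measure within $e_h(A^{(j-1)})$ of $1-z_j$. Since $3^m2^{-M}\le2^{-n}$, this holds at all $m$ steps. In particular, $z_1=1$ and $a_0\le2^{-M}$.

Let $Q=\{x\mid x_1\cdots x_m=z_1\cdots z_m\}$, $y=\sum_{j\le m}(1-z_j)2^{-j}$ and $L=L_d(y)$. The set $L$ consists of the points whose first disagreement with $z$ is at an index $j$ with $z_j=0$. Therefore
\[
\mu\big((A\triangle L)\setminus Q\big)\le\sum_{j=1}^m2^{-j}3^{j-1}2^{-M}\le2^{-3m}.
\]
It follows that $|a-y-\mu(A\cap Q)|\le2^{-3m}$. Both digits occur among $\xi_{m+1},\dots,\xi_{m+h}$, so $\operatorname{dist}(a,2^{-m}\ZZ)\ge2^{-m-h}$. Consequently $y<a<y+2^{-m}$, which means that $1-z_j=\xi_j$ for $j\le m$. Moreover, the set $F\triangleq Q\setminus A$ satisfies
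\[
\mu(F)\ge2^{-m-h}-2^{-3m}\ge2^{-2m}.
\]

\noindent\textbf{Step 2 (Moving the mass of $A_0$ into $F$).} For $x\in Q$, inequality \eqref{eq:slope} gives
\[
\PP(Y^d\in L\mid X^d=x)=p\sum_{j=1}^mr^{j-1}\xi_j\ge\frac{1-r^m}4-\frac{ph}2\ge0.24.
\]
Let $A'=A\cap\{x_1=1\}$. The sets $L$ and $F$ both lie in $\{x_1=1\}$. Hence
\[
S(A',F)\ge0.24\mu(F)-\mu(L\setminus A)\ge0.2\mu(F).
\]
Define $f\triangleq\one_{A'}+\frac{a_0}{2\mu(F)}\one_F$. This function takes values in $[0,1]$, has mean $a$, and vanishes on $\{x_1=0\}$. Thus
\[
w\Gamma(2a,2a)\ge S(f)\ge S(A')+0.2a_0.
\]
On the other hand, $a_0^{p/r}\le2^{-20}$. So \eqref{eq:Srec} and Fact \ref{fact:fourier} give
\[
S(A)\le S(A')+(2^{-20}+p)a_0\le S(A')+0.2a_0.
\]
Hence $S(A)\le w\Gamma(2a,2a)$. \qed

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

Let $\Delta\triangleq\Gamma-\Lambda\ge0$. This function is invariant under swapping $a$ and $b$, and under $(a,b)\mapsto(1-a,1-b)$.

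Write $a=\frac12(i+a')$ and $b=\frac12(j+b')$, with $i,j\in\{0,1\}$ and $a',b'\in(0,1)$. Let $f'$ be a function of $x_2,\dots,x_d$ with mean $a'$. Set $f=x_1f'$ if $i=0$, and $f=x_1+(1-x_1)f'$ if $i=1$. Build $g$ from $g'$ and $j$ in the same way. Then $S(f,g)$ equals $\frac r2S(f',g')$ or $\frac p2S(f',g')$, plus terms that depend only on $i,j,a',b'$. The construction maps lexicographic pairs to lexicographic pairs. Therefore
\begin{equation}\label{eq:Delta}
\Delta(a,b)\ge\tfrac p2\Delta(a',b').
\end{equation}

Below, $G_1$ and $G_2$ are standard Gaussians with correlation $\rho$. By the central limit theorem and the continuity of $\Gamma$, lower bounds on $\Gamma$ may use threshold functions of $G_1$ and $G_2$, generated from fresh samples.

\noindent\textbf{Proof of Parts i) and ii).} Let $a<\frac12$ have $\xi_k=1$, and let $\nu$ be the number of ones among $\xi_1,\dots,\xi_{k-1}$. We claim that $\Delta(a,a)>0$ if
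\begin{equation}\label{eq:crit}
p\nu\le r^k\qquad\text{and}\qquad\bar\Phi\big(\sqrt{2kp\ln2/r}\big)>16r^k.
\end{equation}

Put $y=\sum_{j<k}\xi_j2^{-j}$ and $\delta=a-y\in[2^{-k},2^{1-k})$. For $j\le k-2$, the function $t_j$ has slope $1-2\xi_{j+1}$ on $[y,a]$. For $j\ge k-1$, it vanishes at $y$. Hence $\tau(a)-\tau(y)\ge\delta(\ell(k-1)-2\nu)$, and
\[
\Lambda(a,a)-\Lambda(y,y)\le\delta(r^{k-1}+2p\nu)\le4\delta r^k.
\]

We compare this with a Hamming ball, estimated as in \cite{BM}. Let $\bar\Phi(t)=\delta$, so that $0<t\le\sqrt{2k\ln2}$. Since $G_2-\rho G_1$ is independent of $G_1$,
\[
\Gamma(\delta,\delta)\ge\PP(G_1>t,\ G_2>t)\ge\delta\,\PP\big(G_2-\rho G_1>(1-\rho)t\big)=\delta\,\bar\Phi\big(t\sqrt{p/r}\big).
\]
Let $L=L_{k-1}(y)$, and let $\phi$ be a $[0,1]$-valued function of fresh samples with mean $\delta/(1-y)\ge\delta$. The function $f=\one_L+(1-\one_L)\phi$ has mean $a$. It satisfies $S(f)\ge S(L)+S(L^c)S(\phi)$, where $S(L^c)\ge\frac14$. Optimizing over $\phi$,
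\[
\Gamma(a,a)-\Lambda(y,y)\ge\frac\delta4\,\bar\Phi\big(\sqrt{2kp\ln2/r}\big).
\]
This proves the claim.

For Part ii), note that $p\ln2/r<\ln\frac1r$ for every $p\in(0,\frac12)$. This holds because $-r\log r$ is strictly concave in $r$ and equals $1-r$ at $r=\frac12$ and $r=1$. So the second condition in \eqref{eq:crit} holds for all large $k$. Almost every $a$ has arbitrarily long runs of zeros followed by a one. By \eqref{eq:Delta} we may delete the digits before such a run, and then the claim applies with $\nu=0$.

For Part i), let $p\le\frac1{10}$. Then $2\ln2/r<1.55$ and $r^k\le e^{-kp}$. So there is an absolute $C\ge1$ such that the second condition in \eqref{eq:crit} holds whenever $kp\ge C/4$. Set $q=e^{-(C+1)}/(C+1)$.

By symmetry, the rare digit is $1$. By \eqref{eq:Delta}, we may delete all letters before the first zero of the given window. Then $a<\frac12$, and the first $\lfloor N/2\rfloor$ digits lie in the window. The expansion has a $1$ after the window, so there is a least $k>N/4$ with $\xi_k=1$.
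\begin{itemize}[leftmargin=*]
\item If $k\le N/2$, then $p\nu\le pqN\le e^{-(C+1)}\le e^{-2pk}\le r^k$, and the claim applies.
\item If $k>N/2$, delete $\lfloor N/4\rfloor$ further letters. The first $1$ of the resulting number is at a position beyond $N/4$, and the claim applies with $\nu=0$.
\end{itemize}

\noindent\textbf{Proof of Part iii).} Suppose that $0<|a-b|<\frac14$ and that neither marginal is $\frac12$. Then $a',b'\in(0,1)$, and $|a'-b'|$ equals $2|a-b|$ or $1-2|a-b|$. In both cases the distance at least doubles. By \eqref{eq:Delta} and the symmetries of $\Delta$, two cases remain.

\noindent\textbf{Case 1: $a=\frac12<b$.} Choose $t$ with $\bar\Phi(t)=2b-1$. Let $f=X_1$ and $g=Y_1+(1-Y_1)\one(G_2>t)$. This pair has the lexicographic value $\frac r2+\frac p2(2b-1)$. Put $u(z)=\PP(G_2>t\mid G_1=z)$. Given $G_1=z$, the conditional mean of $g$ is $r+pu(z)$ if $X_1=1$, and $p+ru(z)$ if $X_1=0$. The first expression tends to $r$ as $z\to-\infty$, and the second tends to $1$ as $z\to\infty$. For large $z$, Alice therefore strictly increases the value by exchanging $\{X_1=1,G_1<-z\}$ for the equally likely event $\{X_1=0,G_1>z\}$.

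\noindent\textbf{Case 2: $b-a\ge\frac14$ and $a\le1-b$.} Then $a\le\frac38$. Let $k=\lceil\log\frac1a\rceil$. The lexicographic pair outputs $(U,V)=(1,0)$ whenever $X^d$ begins with $k$ ones and $Y^d$ begins with $k$ zeros. So $a-\Lambda(a,b)\ge(p/2)^k$.

Choose $s$ and $t$ with $\bar\Phi(s)=a$ and $\bar\Phi(t)=b$. Then
\[
s-t\ge\bar\Phi^{-1}(a)-\bar\Phi^{-1}\big(a+\tfrac14\big)\ge c_1\sqrt k
\]
for an absolute $c_1>0$. Indeed, the middle expression is positive and continuous on $(0,\frac38]$, and is asymptotic to $\sqrt{2\ln(1/a)}$ as $a\to0$. Since $G_1-G_2$ has variance $4p$,
\[
a-\Gamma(a,b)\le\PP(G_1>s,\ G_2\le t)\le\PP(G_1-G_2>s-t)\le e^{-c_1^2k/(8p)}.
\]
This is less than $(p/2)^k$ when $p$ is below an absolute constant $p_0\le\frac1{10}$. \qed

\end{document}
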